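# Undecidability of stability and of optimal design for sampled-data systems with quantized actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns linear plants driven through truncating uniform quantizers by a periodically sampled linear feedback, with solutions understood in the sense of Krasovskii. Available methods enclose the attractor of such a loop and tune the gain to shrink the enclosure. We prove that neither step can be made exact. First, we construct a Hurwitz plant with two actuators and a segment of gains, all of which stabilize the unquantized loop. The origin is uniformly globally asymptotically stable exactly when the gain parameter lies below an uncomputable number, although no gain in the segment produces a limit cycle. Second, we measure the attractor by the peak of a linear output at the sampling instants. No algorithm approximates the optimal size within a certain fixed factor larger than one, and none returns a gain that is optimal within that factor. This holds for diagonal plants of order twelve with one unstable pole and a large, fixed number of actuators.

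## 1. Introduction

A uniformly quantized actuator ignores small commands. A feedback that stabilizes a linear plant therefore guarantees, after quantization, only convergence to a compact set, inside which the motion may be periodic or chaotic (Delchamps, 1990). Sector conditions yield ellipsoidal estimates of this set (Ferrante et al., 2015), and lower bounds on invariant sets are known for single-input plants (Picasso and Bicchi, 2005). For a prescribed sampling period and quantization step, Ferrante and Tarbouriech (2022) model the loop as a hybrid system. They give matrix inequalities ensuring uniform global asymptotic stability (UGAS) of a compact set, and reduce that set by a local iteration over the gain. Their conditions are sufficient only and their design is suboptimal. This leaves open whether some better method could find the smallest attractor of a given loop, or the best gain for a given plant.

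Stability is undecidable for piecewise affine and saturated systems (Blondel et al., 2001a,b) and for linear predictive control (Löfberg, 2026). Those results do not apply here. A quantizer is locally constant, so all pieces of the closed loop have the same linear part. For a Hurwitz plant that part is a contraction, and broad classes of piecewise contractions are typically asymptotically periodic (Gaivão and Pires, 2024; Jain and Liverani, 2024). Moreover, hardness of analysis does not imply hardness of design, since a designer may avoid the gains that are difficult to analyze. Static output feedback, for comparison, is NP-hard (Ahmadi et al., 2026) but decidable.

In this paper, both questions are answered negatively for the Krasovskii-regularized model of Ferrante and Tarbouriech. Theorem 1 shows that UGAS of the origin is undecidable for a fixed Hurwitz plant with two actuators. Theorem 2 shows that optimal design over all gains is unsolvable, even approximately, when size is measured by the peak of a sampled output.

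Both proofs use Wang tilings. The plan of forcing an aperiodic hierarchy that carries a computation is due to Berger (1966) and Robinson (1971); our hierarchy is a Toeplitz sequence (Jacobs and Keane, 1969). Comparisons between variables evolving at different rates are a known source of undecidability (Henzinger et al., 1998). Related encodings by self-affine sets appear in Dube (1993) and Jolivet and Kari (2014), and single threshold elements with memory are studied by Cosnard et al. (1992). The main new steps are a way of forcing the hierarchy through inequalities between stable filter outputs, and a convexity argument that constrains every linear gain at once.

Section 2 states the two problems. Section 3 treats stability and Section 4 treats design. The facts used about tilings are recalled in the Appendix.

### Notation

The set $\mathbb N$ contains $0$, and $\mathbb F_p=\mathbb Z/p\mathbb Z$. The symbol $e[a]$ denotes the unit vector indexed by $a$, and $\mathbf 1$ is the vector of ones. Vector inequalities are componentwise. For a prime $p$ and a nonzero rational $y$, write $y=p^jy'$ with the numerator and denominator of $y'$ prime to $p$. Then $\operatorname{val}_p(y)=j$ and $\nu_p(y)=y'\bmod p\in\mathbb F_p\setminus\{0\}$. A real number is *computable* if an algorithm approximates it to any requested accuracy. Symbols introduced in Sections 3 and 4 are local to those sections.

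## 2. Problem statement and modeling

### 2.1 Problem setup

Consider the plant
$$\dot x_p=A_px_p+B_p\chi,\qquad x_p\in\mathbb R^{n_p},\quad\chi\in\mathbb Z^{n_u},$$
and let $\xi=(x_p,\chi)$. Every $T$ time units, the held input $\chi$ is replaced by $q(K\xi)$. Here $K\in\mathbb R^{n_u\times(n_p+n_u)}$ is the gain, and $q(v)=\operatorname{sign}(v)\lfloor|v|\rfloor$ acts componentwise. All quantization steps equal one.

### 2.2 Hybrid modeling

With a timer $\tau$, the Krasovskii regularization of the hybrid model of Ferrante and Tarbouriech (2022) is
$$
\begin{cases}
\dot x_p=A_px_p+B_p\chi,\quad\dot\chi=0,\quad\dot\tau=1,&\tau\in[0,T],\\
x_p^+=x_p,\quad\chi^+\in U_K(x_p,\chi),\quad\tau^+=0,&\tau=T,
\end{cases}\tag{1}
$$
where $U_K(x_p,\chi)$ is the set of limits of $q(K(x^i,\chi))$ along sequences $x^i\to x_p$. The map $U_K$ is odd and has closed graph, and $q(K\xi)\in U_K(\xi)$. If $u\in U_K(\xi)$ and $v=K\xi$, then
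$$|u_i|\le|v_i|,\qquad|u_i-v_i|\le1.\tag{2}$$

Set $A=e^{A_pT}$ and $B=\int_0^Te^{A_ps}B_p\,ds$. At the sampling instants, indexed by $t\in\mathbb Z$,
$$x(t+1)=Ax(t)+Bu(t),\qquad u(t)\in U_K(x(t),u(t-1)).\tag{3}$$
The *unquantized loop* is (3) with $u(t)=K(x(t),u(t-1))$.

### 2.3 The smallest attractor

A compact set is UGAS if it is stable and attracts all solutions, uniformly over bounded sets of initial states. Call $K$ *admissible* if (1) has a compact UGAS set. A *bounded orbit* is a bounded solution of (3) defined on all of $\mathbb Z$. Let $\mathcal A_K$ be the set of states of (1) visited by bounded orbits, including between samples.

**Lemma 1.** *If the unquantized loop is Schur stable, then $K$ is admissible. If $K$ is admissible, then solutions from bounded sets are uniformly bounded, and $\mathcal A_K$ is the smallest compact UGAS set.*

The proof is standard and is given in the Appendix. Given output matrices $C,D$, define for admissible $K$
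$$R(K)=\max_{(\xi,\tau)\in\mathcal A_K}|\xi|,\qquad\rho(K)=\max_{(x_p,\chi,0)\in\mathcal A_K}|Cx_p+D\chi|_\infty.$$

**Problem 1 (Analysis).** Given rational $A,B,K$, compute $R(K)$. In particular, decide whether the origin $\{0\}\times[0,T]$ is UGAS.

**Problem 2 (Design).** Given rational $A,B,C,D$, compute the infimum $\rho^\star$ of $\rho(K)$ over admissible gains, and find a gain that nearly attains it.

## 3. Undecidability of stability

**Theorem 1.** *There exist a plant with $A_p$ Hurwitz, $n_u=2$, $T=1$ and $A,B$ rational, rational matrices $K^0,K^1$, and an uncomputable number $\kappa^\star\in(0,1)$ such that the following hold for $K=K^0+\kappa K^1$ and every $\kappa\in[0,1]$:*

1. *the unquantized loop is Schur stable;*
2. *if $\kappa<\kappa^\star$, the origin is UGAS for (1);*
3. *if $\kappa\ge\kappa^\star$, there is a bounded orbit with $u_1(t)=1$ for all $t$;*
4. *system (3) has no nonzero periodic orbit.*

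**Corollary 1.** *For this plant, no algorithm decides from a rational $\kappa\in[0,1]$ whether the origin is UGAS. Every terminating algorithm that returns a valid rational upper bound on $R(K)$ returns a value of at least $1$ for some gain with $R(K)=0$.*

**Proof.** One has $R(K)=0$ for $\kappa<\kappa^\star$ and $R(K)\ge1$ otherwise. An algorithm separating these cases would compute $\kappa^\star$ by bisection. ∎

To prove Theorem 1, we impose inequalities on a sequence of symbols, encode that sequence in a single train of pulses, and generate the pulses with two quantizers.

### 3.1 Inequalities that force a hierarchy

Take the tile set $\mathcal T$ of Fact 2 in the Appendix. Number its tiles $0,\dots,|\mathcal T|-1$, with $0$ the distinguished tile. Put $\mu=1/(5|\mathcal T|)$ and $\lambda=\mu^3$.

Order the cells $(i,j)\in\mathbb N^2$ by the value of $5^i7^j$. By compactness there is a lexicographically least tiling $Z$. It has tile $0$ at the corner, so it is not computable. Define
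$$\kappa^\star=\sum_{k\ge1}\lambda^kZ(\operatorname{val}_5k,\operatorname{val}_7k)\in(0,1).$$
The digits of $\kappa^\star$ in base $1/\lambda$ determine $Z$. Hence $\kappa^\star$ is not computable.

Consider words $(w_n)_{n\in\mathbb Z}$ over the finite alphabet $\Sigma$ of tuples
$$w_n=(a^5_n,a^7_n,h_n,z_n),\qquad a^p_n\in\mathbb F_p\setminus\{0\},\quad h_n\in\mathbb Z/420\mathbb Z,\quad z_n\in\mathcal T.$$
For $p\in\{5,7\}$ and $1\le r<p$, let
$$V_{p,r}(n)=\sum_{k\ge1}\mu^{rk}\big(e[a^p_{n-rk}]-e[\hat a_k]\big),\qquad\hat a_k=\begin{cases}rk\bmod p,&p\nmid k,\\a^p_{n-rk/p},&p\mid k.\end{cases}$$
If $a^p_{n-rk}=\nu_p(rk)$ for all $k\ge1$, then $V_{p,r}(n)=0$. Otherwise, let $k$ be the first index at which this equality fails. Then $\hat a_l=\nu_p(rl)$ for all $l\le k$, and so
$$V_{p,r}(n)=\mu^{rk}\big(e[a^p_{n-rk}]-e[\nu_p(rk)]+\delta\big),\qquad|\delta|_\infty\le\tfrac14.\tag{4}$$
Define also
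$$
\begin{aligned}
E_5(n)&=\sum_{k\ge1}\lambda^{5k}\big(e[\operatorname{east}(z_{n-k})]-e[\operatorname{west}(z_{n-5k})]\big),\\
E_7(n)&=\sum_{k\ge1}\lambda^{7k}\big(e[\operatorname{north}(z_{n-k})]-e[\operatorname{south}(z_{n-7k})]\big),\\
\Theta(n)&=\sum_{k\ge1}\lambda^kz_{n-k},\qquad S(n)=\max_{p,r}|V_{p,r}(n)|_\infty.
\end{aligned}
$$
A word is *$\kappa$-legal* if the following rules hold for every $n$.

- **(R0)** $h_{n-1}=h_n-1$.
- **(R1)** For each $p,r$ with $r+a_n^p\ne0$ in $\mathbb F_p$, there is $\beta\in\mathbb F_p$ such that entry $\beta$ of $V_{p,r}(n)$ is minimal and entry $\beta+a_n^p$ is maximal.
- **(R2)** $\max\{|E_5(n)|_\infty,\ |E_7(n)|_\infty,\ \Theta(n)-\kappa\}\le S(n)$.

By (4), rule (R1) is equivalent to the following statement, for $r+a^p_n\neq0$:
$$\text{the first nonzero term of }\big(a^p_{n-rk}-\nu_p(rk)\big)_{k\ge1},\text{ if there is one, equals }a_n^p.\tag{5}$$

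**Proposition 1.** *A $\kappa$-legal word exists if and only if $\kappa\ge\kappa^\star$. No legal word is periodic.*

**Proof.** Take a legal word, fix $p$, and drop the superscript. Put $b_n=a_n+n\in\mathbb F_p$. For $0<n-m<p$, the term $k=1$ of (5) with $r=n-m$ gives
$$b_m=b_n\quad\text{or}\quad b_m\equiv n\quad\text{or}\quad b_n\equiv m,$$
the last case being $r+a_n=0$. Therefore a window of $p$ consecutive indices contains at most $p$ unordered pairs with different values of $b$.

Suppose no value occurred at least $p-1$ times in the window. Every index would then differ from at least two others. Since $p\ge5$, some index would differ from at least three. This gives more than $p$ pairs, a contradiction.

Thus $b$ is constant on each window, with at most one exception. Consecutive windows share at least four indices, so the constant $\varphi$ is the same for all windows. As $a_n\ne0$, the exception occurs at $n\equiv\varphi$. Hence $a_n=\varphi-n$ for all $n\not\equiv\varphi$.

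For $n\equiv\varphi$, all terms of (5) with $p\nmid k$ now vanish. Since $\nu_p(pk)=\nu_p(k)$, the subsequence of $a$ along the class $\varphi$ again satisfies (5). By induction, for every $j$ there is a residue class of $n$ modulo $p^j$ on which
$$a^p_{n-k}=\nu_p(k),\qquad1\le k<p^j.\tag{6}$$
A period $P$ would give $\nu_p(P)=\nu_p(2P)=2\nu_p(P)$, which is impossible.

By the Chinese remainder theorem, there are indices $n_j$ at which (6) holds for both primes. By (4), $S(n_j)\to0$. Pass to a subsequence along which $z_{n_j-k}$ converges to some $\bar z_k$ for every $k\ge1$. By (R2), the limits of $E_5$ and $E_7$ vanish. In each series a first nonzero term would dominate the tail, so
$$\operatorname{east}(\bar z_k)=\operatorname{west}(\bar z_{5k}),\qquad\operatorname{north}(\bar z_k)=\operatorname{south}(\bar z_{7k}).$$
For each $r$ prime to $35$, the array $(\bar z_{r5^i7^j})_{i,j}$ is therefore a tiling. Since $\lambda|\mathcal T|\le1$, the tiling $Z$ minimizes the contribution of this array to $\sum_k\lambda^k\bar z_k$. Using (R2) once more,
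$$\kappa\ge\sum_{k\ge1}\lambda^k\bar z_k\ge\kappa^\star.$$

Conversely, let $\kappa\ge\kappa^\star$. With $y_n=\frac12-n$, set
$$a_n^p=\nu_p(y_n),\qquad h_n=n\bmod420,\qquad z_n=Z(\operatorname{val}_5y_n,\operatorname{val}_7y_n).$$
Fix $n$ and let $j_p=\operatorname{val}_py_n\ge0$. If $p^{j_p}\nmid k$, then $y_{n-k}=y_n+k$ has the same $\operatorname{val}_p$ and $\nu_p$ as $k$. For $r+a_n^p\ne0$, the first nonzero term in (5) thus occurs at $k=p^{j_p}$. It equals $(a_n^p+r)-r$, which proves (R1).

Let $d=\min(5^{j_5},7^{j_7})$. At least one of $r=1,2$ satisfies $r+a_n^p\ne0$, so (4) gives $S(n)\ge\frac34\mu^{2d}$. Also, $z_{n-k}=Z(\operatorname{val}_5k,\operatorname{val}_7k)$ for $1\le k<d$. The left side of (R2) is therefore at most
$$\frac{|\mathcal T|\lambda^d}{1-\lambda}\le2|\mathcal T|\mu^{3d}\le\tfrac34\mu^{2d}.$$
Hence the word is legal. ∎

### 3.2 Encoding by one train of pulses

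Let $X(n)$ be the vector with entries
$$X_{\sigma,m}(n)=\sum_{k\ge1:\ w_{n-k}=\sigma}\mu^{mk},\qquad\sigma\in\Sigma,\quad m\in\{1,3,5,7,15,21\}.$$
Rule (R0) holds at $n$ if and only if the sum of $X_{\sigma,1}(n)$ over symbols with counter $h_n-1$ is at least $\mu/2$. When (R0) holds everywhere, the counter identifies the lags divisible by any $r\le7$. The entries of $V_{p,r},E_5,E_7,\Theta$ are then rational affine functions of $X(n)$, selected by $w_n$.

Consequently, there are finitely many *tests* $\ell_i(X)\ge0$ and a Boolean condition $\Psi$ with the following property. A word is legal exactly when, for every $n$, the symbol $w_n$ and the test outcomes at $X(n)$ satisfy $\Psi$. The condition $\Psi$ is independent of $\kappa$ and stays true if more tests succeed. The affine functions $\ell_i$ have rational coefficients, except that $\kappa$ enters some constant terms affinely.

For a bounded sequence $s$, an integer $P$ and a rate $\alpha\in(0,1)$, define
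$$x_{\alpha,r}(t)=\sum_{k\ge0}\alpha^ks(t-r-kP),\qquad1\le r\le P.\tag{7}$$

**Proposition 2.** *There exist an odd $P$, finitely many rational rates, an integer $n_c\ge4$, and linear forms $\Gamma$ and $\Phi=\Phi^0+\kappa\Phi^1\neq0$ in the variables (7), with $\Gamma,\Phi^0,\Phi^1$ rational, such that for every $\kappa\in[0,1]$:*

**(a)** *If a $\kappa$-legal word exists, then some $s\in\{0,1\}^{\mathbb Z}$ satisfies, for all $t$,*
$$\Gamma(t)\ge n_c,\qquad s(t)=1\Rightarrow\Phi(t)\ge\tfrac12,\qquad s(t)=0\Rightarrow\Phi(t)\le\tfrac12.$$

**(b)** *If $s\in\{0,1\}^{\mathbb Z}$ satisfies, for all $t$,*
$$\Gamma(t)\ge n_c-\tfrac12,\qquad s(t)=1\Rightarrow\Phi(t)\ge\tfrac12,\tag{8}$$
*then a $\kappa$-legal word exists. If $s$ is periodic, so is that word.*

**Proof.** *Units.* Introduce binary units in the following order: two clocks, one unit per test, and one unit per symbol. Let $n_0$ be their number. Write in conjunctive normal form the requirement that both clocks are on, exactly one symbol unit is on, and $\Psi$ holds. For each clause append $n_0+1$ further units, called *checkers*. Let $n_c$ be the total number of checkers.

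*Slots.* Give unit $i$ the slot $d_i=7^i$, choose an odd $P>6\max_id_i$, and let $\mathcal D=\{d_i\}\subset\mathbb Z/P\mathbb Z$. A congruence $\sum_ic_id_i\equiv0$ with integers satisfying $\sum_i|c_i|\le6$ forces all $c_i=0$. Call two distinct residues *compatible* if their difference is some $d_i-d_j$. Two facts follow.

- **(C1)** A pairwise compatible set lies in a translate of $\mathcal D$ or of $-\mathcal D$. Indeed, translate one element to $0$. The others have the form $d_i-d_j$, and any two of these share $i$ or share $j$. Hence all share $i$ or all share $j$.
- **(C2)** Two distinct translates of $\pm\mathcal D$ have at most two common points. This holds because a nonzero difference $d_i-d_j$ determines $(i,j)$, and a sum $d_i+d_j$ determines $\{i,j\}$.

*The forms.* Use the six rates $\mu^m$ and the rate $\omega=1/(5P)$. Let $\Gamma=\sum_{r=1}^Px_{\omega,r}$. For binary $s$, this exceeds the number of pulses in the preceding $P$ steps by an amount in $[0,\frac14]$.

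Write $f_i(n)=s(nP+d_i)$ for the value of unit $i$ in frame $n$. For $j\ne i$, call $x_{\alpha,r}$ with $r\equiv d_i-d_j$ the *reading of $j$ by $i$* at rate $\alpha$. At time $nP+d_i$ it equals $\sum_{k\ge0}\alpha^kf_j(n-k)$ if $j<i$, and $\sum_{k\ge0}\alpha^kf_j(n-1-k)$ if $j>i$. Assign each unit an *input*, which is a linear form in its readings:

- A clock receives $(1-\omega)$ times its $\omega$-reading of the other clock.
- A symbol unit receives $\frac12$, and test unit $i$ receives $\frac12+\ell_i(X)$. Here the constant $1$ stands for $(1-\omega)$ times the $\omega$-reading of the first clock. The entry $X_{\sigma,m}$ stands for $\mu^m$ times the $\mu^m$-reading of symbol unit $\sigma$.
- A checker receives one term per literal of its clause. For a positive literal, the term is the $\omega$-reading of the unit concerned. For a negative literal, it is the $\omega$-reading of the first clock minus that of the unit.

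The input of a checker is within $\frac14$ of the value obtained by replacing the readings with the bits $f_j(n)$. Thus an input of at least $\frac12$ implies its clause. A true clause, with the first clock on, gives an input of at least $\frac34$.

Let $\widetilde\Phi$ be the sum of all inputs, and put
$$\Phi=\widetilde\Phi-W\sum_{\substack{1\le r<P\\r\notin\mathcal D-\mathcal D}}x_{\omega,r}.$$
The rational $W$ is chosen larger than a bound on $|\widetilde\Phi|$ valid for all binary $s$ and all $\kappa\in[0,1]$. Then $\Phi(t)<0$ whenever one of the preceding $P-1$ steps carries a pulse incompatible with $t$.

Suppose all pulses lie in $\mathcal D$. At a time congruent to $d_i$, only readings made by unit $i$ can be nonzero, so $\Phi$ equals the input of unit $i$. Suppose instead that all pulses lie in $-\mathcal D$. At a time congruent to $-d_i$, only readings of unit $i$ can be nonzero. No unit reads a checker, so in this case $\Phi=0$ when $i$ is a checker.

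*Proof of (a).* In frame $n$, turn on both clocks, the successful tests, the unit of $w_n$, and all checkers. Then $\Gamma\ge n_c$, and the required implications hold at all slots. By (C1) and (C2), a residue outside $\mathcal D$ is incompatible with some checker slot. Hence $\Phi<0$ at all other times.

*Proof of (b).* Every window of $P$ steps contains at least $n_c\ge4$ pulses, and these are pairwise compatible. Consecutive windows share at least three pulses. By (C1) and (C2), after a time shift all pulses lie in $\mathcal D$ or all lie in $-\mathcal D$. In the second case a window has at most $n_0<n_c$ pulses, which is impossible.

In the first case, at most $n_0$ checkers are off in any frame. Every clause has $n_0+1$ checkers, so every clause holds in every frame. The clocks are therefore always on, the constants in the inputs are exact, and the symbol units define a word $w$. A test unit that is on has $\ell_i(X(n))\ge0$. By monotonicity of $\Psi$, the word is legal. It is periodic if $s$ is. ∎

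### 3.3 Proof of Theorem 1

Take the variables (7) as the sampled plant state, driven by $s=u_1-u_2$:
$$x_{\alpha,1}^+=\alpha x_{\alpha,P}+u_1-u_2,\qquad x_{\alpha,r}^+=x_{\alpha,r-1}\quad(2\le r\le P).$$
This defines rational $A,B$. The eigenvalues of $A$ are the $P$th roots of the rates. They lie in the open unit disc and, since $P$ is odd, outside $(-\infty,0]$. The principal logarithm $A_p=\log A$ is thus real and Hurwitz. With $B_p=A_p(A-I)^{-1}B$ and $T=1$, the sampled matrices are $A,B$.

Define $v=K\xi$ by
$$v_1=\chi_1+\varepsilon\big(\Gamma-(n_c-\tfrac12)\chi_1\big),\qquad v_2=\chi_1-\varepsilon\big(\Phi-\tfrac12\chi_1\big).\tag{9}$$
Here $\varepsilon=1/(16L)$, where $L\ge n_c$ is an integer such that $|\Gamma(t)|,|\Phi(t)|\le L\sup_{t'<t}|s(t')|$ for all $\kappa\in[0,1]$.

On a bounded orbit, (7) holds because $A$ is Schur. Let $\bar s=\sup|s|$ and $\bar u=\sup|u_1|$. By (2),
$$\bar u\le\big(1-\varepsilon(n_c-\tfrac12)\big)\bar u+\varepsilon L\bar s,$$
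so $(n_c-\frac12)\bar u\le L\bar s$. It follows that
$$|v_i-\chi_1|\le2\varepsilon L\bar s=\bar s/8,\qquad\bar s\le2+\bar s/4.\tag{10}$$
In particular, $|v_i-\chi_1|\le\frac13$.

For a solution of the unquantized loop bounded on $t\le0$, the same estimates hold on that half-line without the term $2$. They give $\bar s=\bar u=0$. An eigenvalue of modulus at least one would yield a nonzero such solution, so item 1 follows.

Return to a bounded orbit. If $\chi_1=0$, then $u=0$. If $\chi_1=k\ge1$, then $u_i\in\{k-1,k\}$. Moreover, $u_i=k$ requires $v_i\ge k$, and $u_i=k-1$ requires $v_i\le k$. Negative values are symmetric. Hence $|u_1|$ is nonincreasing and $u_1$ never changes sign.

Up to sign, a nonzero bounded orbit therefore has $u_1(t)=k\ge1$ for all sufficiently negative $t$. At those times $s(t)\in\{0,1\}$, and (9) gives
$$\Gamma(t)\ge k(n_c-\tfrac12),\qquad s(t)=1\Rightarrow\Phi(t)\ge k/2.$$
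A pointwise limit of shifts $s(\cdot-j)$, with $j\to\infty$, satisfies (8) on all of $\mathbb Z$. Propositions 2(b) and 1 then give $\kappa\ge\kappa^\star$. With Lemma 1, this proves item 2. A nonzero periodic orbit would, up to sign, itself satisfy (8) and give a periodic legal word. This proves item 4.

Finally, let $\kappa\ge\kappa^\star$. Take $s$ from Proposition 2(a), set $u_1=1$ and $u_2=1-s$, and define the state by (7). Then $|v_i-1|\le\frac18$ and $v_1>1$. Furthermore, $v_2\le1$ when $s=1$ and $v_2\ge1$ when $s=0$. If $v_2=1$, both values of $u_2$ arise from arbitrarily small changes of $x_p$, because $\Phi\ne0$. This is a bounded orbit, which proves item 3. ∎

**Remark 1.** The orbit in item 3 is also a solution of the unregularized loop under a suitable error in the measurement of $x_p$. That error can be arbitrarily small and can decay arbitrarily fast.

## 4. Controller design

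For the plant of Theorem 1 the gain $K=0$ is optimal, so design needs a different construction.

**Theorem 2.** *There exist a diagonal integer matrix $A_p$ of order $12$ with one positive and eleven negative diagonal entries, an integer $N$, rational matrices $B^0,B^1,C,D$, and a computable sequence of rational numbers $c$ with the following properties. Let $T=\ln N$, $\eta=N^{-2}$ and $B_p=B^0+cB^1$. For each $c$ in the sequence, $A,B$ are rational, admissible gains exist, and one of two cases holds:*

- **(a)** *some rational gain makes the unquantized loop Schur stable and has $\rho(K)\le1$;*
- **(b)** *every admissible real gain has $\rho(K)>1+\eta$.*

*No algorithm decides from $c$ which case holds. Moreover, no algorithm that halts on all these instances returns, in every instance of case (a), an admissible rational gain with $\rho(K)\le1+\eta$.*

In the construction, one unstable mode forces every nearly optimal controller to emit prescribed sequences of symbols, and three stable modes record them. The output forces each of two further actuators to be on at six states. If a tiling exists, the convex hulls of these two sets of states meet at a point of the attractor where the two actuators must not both be on.

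### 4.1 Tilings as one linear equation

Take the tile set of Fact 1. Number its tiles and colors by integers in $\{1,\dots,H-1\}$, with $H\ge3$, and put $M=H^4$. An *instance* is a row of tiles $z^0,\dots,z^n$. It is *tileable* if it begins the bottom row of some tiling.

A *letter* is a tuple $(z,a_1,a_2,a_3)$, where $z$ is a tile and
$$a_1\in\{0,z\},\qquad a_2\in\{0,\operatorname{west}(z)\},\qquad a_3\in\{0,\operatorname{south}(z)\}.$$
The *symbols* are the letters, three symbols $\top,\bot,\ast$, and thirteen *probes* $\gamma_0$ and $\gamma_{i,j}^\pm$, with $i\in\{1,2\}$ and $j\in\{1,2,3\}$. Number the symbols $1,\dots,J$ so that $\ast=J$. Fix an odd integer $N>\max(16M,6J)$ and set
$$\mu=1/N,\qquad\Lambda=\operatorname{diag}(\mu,\mu^2,\mu^3),\qquad\beta=M\sum_{k\ge1}\Lambda^k\mathbf 1.$$
The entries of $\beta$ are at most $\beta_1\le\frac1{16}$.

Given an instance, let $c_k=1+Hz^i$ if $k=2^i$ with $0\le i\le n$, and $c_k=1$ otherwise. Put
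$$c=\sum_{k\ge1}c_k\mu^k\in\mathbb Q\cap(0,\beta_1].$$
The triangle $\{w\in\mathbb R^3:w\ge-\beta,\ \mathbf 1^\top w=c\}$ has vertices $w^j=-\beta+(c+\mathbf 1^\top\beta)e[j]$. Define a map $F$ from symbols to $\mathbb R^3$ by
$$F(z,a_1,a_2,a_3)=\big(1+Ha_1+H^2a_2+H^3a_3,\ -H^2\operatorname{east}(z),\ -H^3\operatorname{north}(z)\big),$$
$$F(\top)=-F(\bot)=M\mathbf 1,\quad F(\ast)=F(\gamma_0)=0,\quad F(\gamma_{1,j}^\pm)=w^j+\beta,\quad F(\gamma_{2,j}^\pm)=w^j-\beta.$$
Then $|F|_\infty\le M$ on all symbols, and $|F|_\infty\le4\beta_1\le\frac14$ on probes. Every function on symbols is extended to the *signed symbols* $\{-J,\dots,J\}$ as an odd function. For a sequence $\sigma=(\sigma_k)_{k\ge1}$ of signed symbols, let
$$w(\sigma)=\sum_{k\ge1}\Lambda^kF(\sigma_k),\qquad\text{so that}\quad-\beta\le w(\sigma)\le\beta.$$

**Lemma 2.** *If the instance is tileable, some sequence of letters satisfies $\mathbf 1^\top w(\sigma)=c$. Otherwise, there is a rational $\alpha>0$ such that $|\mathbf 1^\top w(\sigma)-c|\ge2\alpha$ for all sequences of signed symbols.*

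**Proof.** Write $\mathbf 1^\top w(\sigma)-c=\sum_{k\ge1}\delta_k\mu^k$, where
$$\delta_k=F_1(\sigma_k)+F_2(\sigma_{k/2})+F_3(\sigma_{k/3})-c_k$$
and terms with a noninteger index are omitted.

Given a tiling that extends the instance, let $\sigma_k$ carry the tile at $(\operatorname{val}_2k,\operatorname{val}_3k)$. Take $a_1\ne0$ exactly when $k\in\{1,2,4,\dots,2^n\}$. Take $a_2\ne0$ exactly when $2\mid k$, and $a_3\ne0$ exactly when $3\mid k$. Then every $\delta_k$ vanishes.

Conversely, suppose $\sum_k\delta_k\mu^k=0$ for a sequence of signed symbols. Assume inductively that $\sigma_l$ is a letter and $\delta_l=0$ for all $l<k$. All coefficients have modulus at most $4M$, so
$$|\delta_k|\le\frac{4M\mu}{1-\mu}\le\frac14.$$
Thus $F_1(\sigma_k)$ lies within $\frac14$ of $1+H\mathbb Z$. Among signed symbols, only letters have this property. Hence $\delta_k$ is an integer, and $\delta_k=0$.

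Comparing digits in base $H$ now gives
$$\operatorname{east}(\sigma_k)=\operatorname{west}(\sigma_{2k}),\qquad\operatorname{north}(\sigma_k)=\operatorname{south}(\sigma_{3k}),$$
and shows that $\sigma_{2^i}$ carries $z^i$ for $i\le n$. The tiles of $\sigma_{2^i3^j}$ form a tiling that extends the instance. For an instance that is not tileable, the continuous function $|\mathbf 1^\top w-c|$ is therefore positive on the compact space of sequences. This gives $\alpha$. ∎

### 4.2 The plant and its output

The input is $u=(u',u'',g_1,\dots,g_J,p_1,p_2)$. We say that $g$ *codes* the signed symbol $\pm j$ if its first $j$ entries equal $\pm1$ and the others vanish. For a function $f$ on symbols, set
$$f[g]=\sum_{j=1}^J\big(f(j)-f(j-1)\big)g_j.$$
This is linear in $g$ and equals $f(s)$ when $g$ codes $s$.

Let $o$ be the indicator of $\ast$, and let $b$ be the indicator of the probes. Let $\phi_i(\gamma_{i,j}^\pm)=\pm1$, with $\phi_i=0$ on the other symbols. The sampled state $x=(y,\psi,\zeta)\in\mathbb R\times\mathbb R^3\times\mathbb R^8$ obeys
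$$
\begin{aligned}
y^+&=Ny-(u'-u''),\\
\psi^+&=\Lambda(\psi+F[g]),\\
\zeta_{f,m}^+&=\mu^m\zeta_{f,m}+f[g],\qquad f\in\{o,b,\phi_1,\phi_2\},\quad m\in\{1,2\}.
\end{aligned}\tag{11}
$$
This is the exact discretization, with $T=\ln N$, of a diagonal $A_p$ with entries in $\{1,-1,-2,-3\}$ and of $B_p=A_p(A-I)^{-1}B$. The matrix $B_p$ is rational and affine in $c$.

Write $f^{(1)}=\zeta_{f,1}$ and $f^{(2)}=(\zeta_{f,1}-\zeta_{f,2})/(\mu-\mu^2)$. On a bounded orbit along which $g(t)$ codes $s_t$, summing geometric series gives
$$\psi(t)=\sum_{k\ge1}\Lambda^kF(s_{t-k}),\qquad|f^{(k)}(t)-f(s_{t-k})|\le2\mu\quad(k=1,2).\tag{12}$$

For $1\le j\le J$, let
$$d_j=\frac{N-1}2-J+j,\qquad r_j=\frac{d_j+1/4}N\in\big(\tfrac14,\tfrac12\big).$$
Put $\pi=o^{(1)}+b^{(2)}$. The output $Cx+Du$ has the following rows, for all $j$, for $i=1,2$, and for both signs:
$$2y,\qquad\frac y{r_j}-g_j,\qquad\frac{g_j-y}{1-r_j},\qquad g_J\pm\frac{u''-d_Jg_J}N,\tag{13}$$
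$$\tfrac23\big(b^{(1)}\pm p_i\big),\tag{14}$$
$$\tfrac29\big(2\pi\pm\phi_i^{(2)}-p_i\big),\tag{15}$$
$$\tfrac2{15}\big(2\pi+2p_1+2p_2-\phi_1^{(2)}-\phi_2^{(2)}\big).\tag{16}$$
These rows do not depend on the instance. Replacing each $f^{(k)}(t)$ by its *ideal value* $f(s_{t-k})$ changes each bracket in (14)–(16) by at most $12\mu\le\frac14$.

### 4.3 A gain for instances that are not tileable

**Proposition 3.** *If the instance is not tileable, case (a) of Theorem 2 holds.*

**Proof.** Let $\bar g$ be the held value of $g_J$, which is an entry of $\chi$, and let $\ell=\mathbf 1^\top\Lambda^{-2}\psi-c\bar g$. Apply the commands $2Ny$, $Ny$ and $y/r_j$ to the quantizers of $u'$, $u''$ and $g_j$. With $\alpha$ from Lemma 2, apply to the quantizers of $p_1$ and $p_2$ the commands
$$\bar g+\varepsilon\big(\ell+\alpha\bar g+2\alpha\phi_2^{(2)}\big),\qquad\bar g+\varepsilon\big(-\ell+\alpha\bar g+2\alpha\phi_1^{(2)}\big).\tag{17}$$
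The unquantized loop is triangular, with eigenvalues in $\{0,\mu,\mu^2,\mu^3\}$. This is true for all $\alpha,\varepsilon$, so every instance has admissible gains.

The integer $q(2v)-q(v)$ is within $\frac12$ of $v$. By the definition of $U_K$, the vector $(u',u'',g)$ is a limit of its values at nearby $y$. Hence $|y|\le\frac12$ on bounded orbits, and $g(t)$ codes a signed symbol $s_t$. Moreover:

- $g_j=0$ implies $|y|\le r_j$;
- $g_j=\pm1$ implies $r_j\le\pm y\le\frac12$;
- $|u''|\le d_J$, and $g_J=\pm1$ implies $u''=\pm d_J$.

Thus all rows in (13) have modulus at most one.

By (12), the brackets in (17) are bounded independently of $\varepsilon$. Choose a rational $\varepsilon>0$ such that their products with $\varepsilon$ have modulus below one. Then $p_1=p_2=0$ unless $s_{t-1}=\pm\ast$. In the latter case $p_i\in\{0,\bar g\}$ and $b(s_{t-1})=0$. This bounds (14) by one.

It remains to bound the moduli of the ideal brackets in (15) and (16) by $4$ and $7$. This is immediate if the ideal value of $\pi$ has modulus at most one. By symmetry, assume that it equals $2$. Then $s_{t-1}=\ast$, the symbol $s_{t-2}$ is a probe, $p_i\in\{0,1\}$, and
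$$\ell=\mathbf 1^\top\big(F(s_{t-2})+w(\sigma)\big)-c,\qquad\sigma_k=s_{t-2-k}.$$
There are three cases.

- If $s_{t-2}=\gamma_{1,j}^\pm$, then $\ell\ge0$, so (17) gives $p_1=1$. For $\gamma_{1,j}^-$ it also gives $p_2=0$.
- If $s_{t-2}=\gamma_{2,j}^\pm$, then $\ell\le0$, so $p_2=1$. For $\gamma_{2,j}^-$ one also has $p_1=0$.
- If $s_{t-2}=\gamma_0$, then $|\ell|\ge2\alpha$ by Lemma 2, so $p_1+p_2\le1$.

In each case the ideal brackets lie in $[2,4]$ and $[3,7]$, respectively. Hence $\rho(K)\le1$. ∎

### 4.4 An obstruction for every gain

A *test sequence* is a sequence $(s_t)_{t\in\mathbb Z}$ of symbols such that:

- $s_t$ is a letter, $\top$ or $\bot$ for $t\le-3$;
- $s_{-2}$ is a probe and $s_{-1}=\ast$;
- $s_t=\bot$ for $t\ge0$.

Let $\theta_t=\sum_{k\ge0}d_{s_{t+k}}N^{-k-1}$. The associated *test state* $\xi(s)$ has plant part
$$y=\theta_0,\qquad\psi=\sum_{k\ge1}\Lambda^kF(s_{-k}),\qquad\zeta_{f,m}=\sum_{k\ge1}\mu^{m(k-1)}f(s_{-k}),$$
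and held input $\chi=(2d_J,d_J,\mathbf 1,0,0)$. It does not depend on $K$. All test states have the same $y$ and the same $\chi$.

**Lemma 3.** *If $K$ is admissible and $\rho(K)\le1+\eta$, then every test state equals $(x(0),u(-1))$ for some bounded orbit.*

**Proof.** One has $\theta_{t+1}=N\theta_t-d_{s_t}$ and $\theta_t\in[\frac13,\frac12]$. The symbol $\ast$ occurs only once, so $\theta_t\le\frac12-N^{-2}$.

Start a solution at time $-n$ with $y=\theta_{-n}$ and all other coordinates zero. The inputs are integers, so $y(t)\equiv\theta_t\pmod1$ from then on. By Lemma 1 these solutions are uniformly bounded. A subsequence converges, as $n\to\infty$, to a bounded orbit with $y(t)\equiv\theta_t$ for all $t$. The bound $|2y|\le1+\eta$ then forces $y(t)=\theta_t$.

Since $\theta_t=(d_{s_t}+\theta_{t+1})/N$, it exceeds $r_j$ exactly when $j\le s_t$. Its distance from every $r_j$ is at least $1/(12N)>\eta$. The second row of (13) excludes $g_j\le-1$, and also excludes $g_j=0$ when $y>r_j+\eta$. The third row excludes $g_j\ge2$, and also excludes $g_j=1$ when $y<r_j-\eta$. Thus $g(t)$ codes $s_t$ for every $t$, which determines $x(0)$.

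At time $-1$ one has $g_J=1$, so the last row of (13) forces $u''=d_J$. Equation (11) then gives $u'=2d_J$. Finally, $b^{(1)}(-1)\ge1-2\mu$, so (14) forces $p_1(-1)=p_2(-1)=0$. ∎

Let $k_i$ be the row of $K$ that commands $p_i$. Say that $p_i$ is *locked* at $(x,\chi)$ if $k_i(x',\chi)\ge1$ for all $x'$ near $x$. For fixed $\chi$, this condition defines an open convex set of $x$. If $p_i$ is locked at $\xi$, every element of $U_K(\xi)$ has $p_i\ge1$. Otherwise some element has $p_i\le0$.

Let $\xi_{i,j}^\pm$ be the test state with $s_{-2}=\gamma_{i,j}^\pm$ in which all earlier symbols equal $\bot$ if $i=1$, and $\top$ if $i=2$. Call $K$ *refuted* if one of the following holds:

- **(F1)** some $p_i$ is not locked at some $\xi_{i,j}^\pm$;
- **(F2)** both $p_1$ and $p_2$ are locked at a test state with $s_{-2}=\gamma_0$ and $s_t=\bot$ for all sufficiently negative $t$.

**Proposition 4.** *An admissible gain that is refuted has $\rho(K)>1+\eta$. If the instance is tileable, every real gain is refuted.*

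**Proof.** Suppose $K$ is admissible and $\rho(K)\le1+\eta$. By Lemmas 3 and 1, every allowed jump from a test state belongs to a bounded orbit. Under (F1), some such jump makes a row of (15) at least $\frac29(5-\frac14)$. Under (F2), row (16) is at least $\frac2{15}(8-\frac14)$. Both numbers exceed $1+\eta$, so $K$ is not refuted.

Now let the instance be tileable, and take the letters $\sigma_k$ from Lemma 2. Let $\xi^0$ be the test state with $s_{-2}=\gamma_0$ and $s_{-2-k}=\sigma_k$. The point $w(\sigma)$ lies in the triangle of Section 4.1, so $w(\sigma)=\sum_j\lambda_jw^j$ for some convex weights $\lambda_j$.

The $\psi$-coordinate is $\Lambda^2w(\sigma)$ at $\xi^0$, and $\Lambda^2w^j$ at $\xi_{i,j}^\pm$. The histories of $o$ and $b$ agree at all these states. Those of $\phi_1$ and $\phi_2$ vanish at $\xi^0$ and cancel between $\xi_{i,j}^+$ and $\xi_{i,j}^-$. Therefore
$$\xi^0=\sum_{j=1}^3\frac{\lambda_j}2\big(\xi_{i,j}^++\xi_{i,j}^-\big)\qquad\text{for both }i=1\text{ and }i=2.\tag{18}$$
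If (F1) fails, then by (18) both actuators are locked at $\xi^0$. Replacing a sufficiently remote past by $\bot$ changes the plant state arbitrarily little and leaves $\chi$ unchanged. Both actuators stay locked, so (F2) holds. ∎

**Proof of Theorem 2.** By Propositions 3 and 4, case (a) holds for instances that are not tileable, and case (b) holds for tileable ones. The number $c$ is computable from the instance. By Fact 1, the two cases cannot be distinguished algorithmically.

Suppose an algorithm as in the last assertion exists. Run it on an instance to obtain a rational gain $K$, and then run two searches in parallel.

The first looks for a finite square that cannot be tiled consistently with the instance. By compactness, it succeeds exactly when the instance is not tileable.

The second looks for a refutation of $K$. The states in (F1) and (F2) are rational and can be enumerated, and locking is decidable at each of them. By Proposition 4, this search succeeds if the instance is tileable. It fails otherwise, because $K$ is then admissible with $\rho(K)\le1+\eta$.

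Exactly one search succeeds, so tileability would be decidable. This contradicts Fact 1. ∎

**Remark 2.** Proposition 3 uses the fact that, in (1), all channels see the same perturbed state. It is not claimed for the larger inclusion in which each quantizer is regularized separately. Theorem 1 holds for both inclusions, with the same proof.

## 5. Conclusion

Exact analysis and optimal design were shown to be algorithmically unsolvable for Krasovskii-regularized sampled-data loops with quantized actuators. Every terminating method that encloses the attractor is conservative on some loop with a Hurwitz plant and two actuators, and excluding all limit cycles does not establish stability. No terminating design method guarantees a gain within a factor $1+\eta$ of the optimal sampled output peak.

The constructions rely on exact relations between coefficients. The order in Theorem 1 and the number of actuators in Theorem 2 are large, and $\eta$ is small. The results do not cover a single actuator, noise-free solutions of the unregularized loop, or minimization of the Euclidean radius $R(K)$ over all gains.

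## Appendix A. Ancillary results and definitions

### A.1 Preliminaries on tilings

A *tile set* is a finite set whose elements have four colors, called east, west, north and south. A *tiling* assigns a tile $Z(i,j)$ to each $(i,j)\in\mathbb N^2$ so that
$$\operatorname{east}Z(i,j)=\operatorname{west}Z(i+1,j),\qquad\operatorname{north}Z(i,j)=\operatorname{south}Z(i,j+1).$$
We use the quadrant forms of two classical results.

**Fact 1** (completion problem; see Robinson, 1971). *There is a tile set for which no algorithm decides whether a given finite row of tiles begins the bottom row of a tiling.*

**Fact 2** (Hanf, 1974). *There is a tile set with a distinguished tile such that tilings with this tile at $(0,0)$ exist, and none of them is computable.*

Both follow from the usual encoding in which successive rows are configurations of a Turing machine with a one-sided tape, and a halting configuration has no successor. For Fact 1, take a universal machine. For Fact 2, let the bottom row carry an arbitrary infinite binary word. The machine enumerates two disjoint, recursively inseparable sets and halts when the word fails to separate them.

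### A.2 Proof of Lemma 1

Suppose that $K$ is admissible or that the unquantized loop is Schur stable. In either case, solutions from a bounded set are uniformly bounded, and after a uniform time they remain in one fixed compact set. In the first case this follows from uniform attractivity and the linear growth of the dynamics. In the second it follows from (2).

All bounded orbits therefore lie in a fixed compact set. Since $U_K$ has closed graph, pointwise limits of bounded orbits are bounded orbits, and $\mathcal A_K$ is compact. By diagonal extraction, any limit of states reached from a bounded set at times tending to infinity lies on a bounded orbit. Hence $\mathcal A_K$ is uniformly globally attractive.

Every forward continuation of the past of a bounded orbit is bounded, so no solution leaves $\mathcal A_K$. For a system satisfying the hybrid basic conditions, as (1) does, a compact set that is strongly forward invariant and uniformly attractive from a neighborhood is stable (Goebel et al., 2012, Proposition 7.5). Thus $\mathcal A_K$ is UGAS.

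Finally, let $\mathcal A$ be any compact UGAS set. Apply its uniform attractivity to a bounded orbit, started arbitrarily far in the past. This shows that the orbit lies in $\mathcal A$, so $\mathcal A_K\subset\mathcal A$. ∎
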